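# Capacitated Assortment Optimization with Single-Product Exchanges: The Choice Models Beyond the Multinomial Logit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the multinomial logit model, the efficient assortments for a capacitated retailer follow one another by the interchange or deletion of a single product. We determine how far this structure extends. We consider choice models on $N\ge5$ products in which every offered product sells and adding a product raises total sales. We show that the structure holds for all profits, under every upper limit on the assortment size and every exact size, if and only if the model belongs to an explicit family built from a random tournament. This family has exactly $3N+2$ degrees of freedom. It contains random utility models that violate the independence of irrelevant alternatives, and the capacitated problem for each member is a linear program with $N$ variables. If only upper limits are imposed, the number of degrees of freedom is still at most $5N-6$. We also determine exactly which standard two-level nested logit models have each property.

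## 1. Introduction

A retailer with limited display space must often solve the same assortment problem for many values of an opportunity cost. Rusmevichientong, Shen, and Shmoys (2010), henceforth RSS, showed that the solutions have a simple structure under the multinomial logit (MNL) model. As the cost rises, a full assortment changes by trading one product for another. Once the display is no longer full, products leave one at a time. RSS deduced that at most $C(N-C+1)$ nonempty assortments appear for $N$ products and capacity $C$, and they based a learning policy on this list.

Their proof gives each product its own line in the plane, which relies on the independence of irrelevant alternatives (IIA). One might suspect that IIA is essential. RSS, on the other hand, expected their structural properties to carry over to the nested logit model. We show that IIA is not needed for the exchange structure, but that the right extension is a different family from the nested logit.

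### 1.1 The Model

Let $[N]=\{1,\dots,N\}$ with $N\geq5$. We write $S+i$ and $S-i$ for adding and removing a product, and $ij$ for $\{i,j\}$. A choice model assigns to each $S\subseteq[N]$ a vector $\theta(S)\in\mathbb R_+^N$ of selection probabilities, with $q(S)=\sum_i\theta_i(S)\le1$. The following assumption holds throughout.

**Assumption 1.1.** We have $\theta_i(S)>0$ if and only if $i\in S$, and $q(S)<q(T)$ whenever $S\subsetneq T$.

The profit of $S$ is $w\cdot\theta(S)$. The vector $w\in\mathbb R^N$ is net of opportunity costs, so its entries may have either sign. We say that $S$ and $S-i$ differ by a *deletion*, and that $S$ and $S-i+j$ differ by an *interchange*. Consider two properties, each required for all $w$.

- **Property $U_C$ (upper limit).** If exactly two assortments are optimal subject to $|S|\le C$, then either they differ by a deletion, or both have size $C$ and they differ by an interchange.
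- **Property $E_C$ (exact size).** If exactly two assortments are optimal subject to $|S|=C$, then they differ by an interchange.

A model has the *exchange property* if $U_C$ and $E_C$ hold for all $C$. It has the *weak exchange property* if $U_C$ holds for all $C$.

Let $Q(L,C)=\operatorname{conv}\{\theta(S):L\le|S|\le C\}$. Every $\theta(S)$ is a vertex of $Q(0,N)$, because it uniquely maximizes total sales on the face where all coordinates outside $S$ vanish. Thus $U_C$ and $E_C$ are statements about the edges of $Q(0,C)$ and $Q(C,C)$.

To relate these properties to RSS, maximize $(w-z\mathbf 1)\cdot\theta(S)$ over $|S|\le C$ as $z$ increases through $\mathbb R$. We call the resulting list the *efficient sequence*. Under MNL, it is the list produced by their StaticMNL algorithm, whose parameter is $z$ plus the optimal profit.

For generic $w$, consecutive members of the sequence span an edge and $q$ strictly decreases. Conversely, if the numbers $q(S)$ are distinct, every edge arises in this way for an open set of positive $w$. Hence $U_C$ expresses Theorem 2.5(a) of RSS for a general choice model. Similarly, $E_C$ expresses their Lemma A.3.

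### 1.2 Contributions and Organization

Section 2 gives an example that has the exchange property and violates IIA, and develops the geometry that we need.

Our main result, Theorem 3.1, classifies all models with the exchange property under Assumption 1.1. It also shows that the property is rigid. If $U_N$ holds, then $E_k$ and $E_{k+1}$ for a single $k$ with $2\le k\le N-3$ imply all the other conditions.

Section 4 counts the degrees of freedom:

| Class of models | Dimension |
|---|---|
| MNL | $N$ |
| General attraction model | $2N$ |
| Exchange property (Theorem 4.1) | exactly $3N+2$ |
| Weak exchange property (Theorem 4.2) | between $3N+2$ and $5N-6$ |
| Property $U_N$ alone | $N^2$ |

Near any MNL model with distinct weights, all $3N+2$ degrees of freedom are available while keeping both utility maximization and the bound $C(N-C+1)$. Section 5 settles the nested logit case.

### 1.3 Literature Review

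Efficient assortments were introduced by Talluri and van Ryzin (2004). For the capacitated MNL problem, Farias et al. (2011) prove that a search based on additions and interchanges is exact, and Davis et al. (2013) give a linear program. Wang (2013) solves the capacitated problem for the general attraction model of Gallego et al. (2015), which retains IIA among the products. Our family contains these models, as well as the consideration set model of Manzini and Mariotti (2014) with a common attention probability. These optimization results each begin with a given model. We know of no earlier converse for the capacitated problem.

For the Markov chain choice model of Blanchet et al. (2016), Feldman and Topaloglu (2017) solve the uncapacitated problem by a linear program. Their feasible region is the prototype of the cubes in Section 2.1. With a capacity constraint the problem is APX-hard (Désir et al., 2020), and our family supplies an exactly solvable subclass.

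Characterizing a combinatorial structure by the edges of a polytope follows the treatment of matroids by Gelfand et al. (1987). The flat layers of Section 2.2 are combinatorial hypersimplices, whose realizations are studied by Grande et al. (2018). They parametrize the case of pairs, much as Lemma 3.2(a) does, and bound the dimension for larger sizes. The products in Example 2.1 and their partial fraction identity are classical in the theory of the difference operators of Ruijsenaars (1987) and Macdonald (1995). The elliptic version of those operators suggested the construction in Appendix C.

## 2. The Geometry of Exchanges

We begin with a model in which the attraction of a product depends on all the products displayed with it.

**Example 2.1.** Give product $i$ a weight $v_i>0$ and a location $\xi_i\in\mathbb R$, with $|\xi_i-\xi_j|>1$ for $i\ne j$. For $i\in S$, let
$$y_i(S)=\prod_{j\in S-i}\Big(1+\frac1{\xi_i-\xi_j}\Big),\qquad \theta_i(S)=\frac{v_iy_i(S)}{1+\sum_{j\in S}v_jy_j(S)}.$$
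When the locations are far apart, the model is close to MNL and satisfies Assumption 1.1. However, adding any third product changes the ratio $\theta_i/\theta_j$, so IIA fails on every triple.

Partial fractions give
$$\prod_{j\in S}\Big(1+\frac1{z-\xi_j}\Big)=1+\sum_{j\in S}\frac{y_j(S)}{z-\xi_j}.$$
Setting $z=\xi_i-1$, and comparing the coefficients of $1/z$ at infinity, we obtain
$$\sum_j\frac{\theta_j(S)}{v_j(1+\xi_j-\xi_i)}=1-q(S)\quad(i\in S),\qquad \sum_j\frac{\theta_j(S)}{v_j}=|S|\,\big(1-q(S)\big).$$
Thus the assortments that contain a given product lie on a hyperplane, and so do the assortments of a given size. The results of this section show that these two facts imply the exchange property.

### 2.1 Cubes

Consider points $\theta(S)\in\mathbb R^n_+$, indexed by $S\subseteq[n]$, where $\theta(S)$ has support $S$. For an affine function $\ell$, write $\ell(S)$ for $\ell(\theta(S))$. We call the family a *cube* if there is a matrix $A$ whose slacks $s_i(\theta)=1-(A\theta)_i$ satisfy
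$$s_i(S)=0\quad\text{for all }S\text{ and }i\in S,\tag{1}$$
and $s_i(S)>0$ for $i\notin S$. The singletons and pairs determine $A$. The next lemma is proved in Appendix A.

**Lemma 2.2 (Cubes).**

*(a) The matrix of a cube has positive principal minors. The convex hull of the cube is the simple polytope $P=\{\theta\ge0:A\theta\le\mathbf 1\}$, whose nonempty faces are $\operatorname{conv}\{\theta(S):R\subseteq S\subseteq T\}$ for $R\subseteq T$.*

*(b) For a choice model on any number $n$ of products that satisfies Assumption 1.1, the following are equivalent: $U_n$ holds; the model is a cube; some matrix $A$ satisfies (1).*

Three operations produce new cubes.

- *Restriction* to $W$ keeps the subsets of $W$.
- *Contraction* by $m$ maps $S$ to $\theta(S+m)$ with coordinate $m$ removed. Its slacks are $s_i/s_i(\{m\})$.
- *Reversal* maps $S$ to the vector $s([n]\setminus S)$. Its slacks are $\theta_i/\theta_i([n])$.

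By Lemma 2.2(a), each operation is an affine isomorphism on the corresponding face of $P$.

### 2.2 Flat Layers

*Layer $k$* consists of the points $\theta(S)$ with $|S|=k$. It is *flat* if it lies on a hyperplane. For disjoint sets $R$ and $I$ with $|I|=4$, the *octahedron* $O(R,I)$ consists of the six points $\theta(R+ij)$ with $ij\subset I$. It is *flat* if its affine hull has dimension at most three. The next lemma is proved in Appendix B.

**Lemma 2.3 (Flat Layers).** *For a cube and $1\le k\le n-1$, the following are equivalent: (i) layer $k$ is flat; (ii) $E_k$ holds; (iii) every octahedron in layer $k$ is flat. When $k=2$, it suffices in (iii) to check the sets $I$ that contain one fixed product.*

*Under these conditions, the hyperplane is unique and has the form $c^k\cdot\theta=1$. Moreover, $c^k\cdot\theta(S)-1$ has the sign of $|S|-k$, and $c^k$ is determined by $n$ explicitly given assortments.*

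**Corollary 2.4 (Linear Program).** *If a choice model is a cube whose layers are all flat, then it has the exchange property. For $1\le L\le C\le N-1$,*
$$Q(L,C)=\{\theta\ge0:\ A\theta\le\mathbf 1,\ \ c^L\cdot\theta\ge1,\ \ c^C\cdot\theta\le1\}.\tag{2}$$
*For $L=0$ or $C=N$, the corresponding inequality is omitted.*

*Proof.* The hyperplane of layer $C$ meets no edge of $P$ in its relative interior, so cutting $P$ along it creates no new vertex. The only new edges lie in that hyperplane, and they are interchanges by $E_C$. This proves $U_C$. For the same reason, a second cut along layer $L$ creates no new vertex. □

## 3. Tournament Models

Suppose that product $i$ beats product $j$ with probability $p_{ij}\in(0,1)$, where $p_{ij}+p_{ji}=1$, independently across pairs. The probability that $i\in S$ beats all other members of $S$ is
$$\pi_i(S)=\prod_{j\in S-i}p_{ij}.$$
We set $\pi_i(S)=0$ for $i\notin S$. The tournament is *balanced* by $\gamma\in\mathbb R^N$ if
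$$\gamma_ip_{ij}p_{ih}+\gamma_jp_{ji}p_{jh}+\gamma_hp_{hi}p_{hj}=1\qquad\text{for all distinct }i,j,h.\tag{3}$$
A choice model is a *tournament model* if it satisfies (1) with
$$A_{ii}=a_i,\qquad A_{ij}=a_j-\frac{\kappa_j}{p_{ji}}\quad(i\ne j),\tag{4}$$
for some $a\in\mathbb R^N$, some $\kappa>0$, and some balanced tournament $p$.

The MNL model has $p_{ij}=1/2$, $\gamma_i=4/3$, $a_i=1+1/v_i$, and $\kappa_i=1/(2v_i)$. Example 2.1 differs only in having $p_{ij}=\frac12\big(1+\frac1{\xi_i-\xi_j}\big)$.

**Theorem 3.1 (Classification).** *Let $N\ge5$. Under Assumption 1.1, the following are equivalent.*

*(a) The model has the exchange property.*

*(b) Properties $U_N$, $E_k$, and $E_{k+1}$ hold for some $k$ with $2\le k\le N-3$.*

*(c) The model is a tournament model.*

*(d) The model is a cube whose layers are all flat.*

*In this case, (2) holds. Moreover, there are vectors $g^2,\dots,g^N$, with $g^2=g^3=\mathbf 1$ and $g^4=\gamma$, such that*
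$$\theta_i(S)=\frac{g_i^{|S|}\,\pi_i(S)/\kappa_i}{\sum_{j\in S}a_j\,g_j^{|S|}\,\pi_j(S)/\kappa_j-1}\qquad\text{for }|S|\ge2.\tag{5}$$

The proof has two steps. We first show that balance is exactly the condition for layers two and three to be flat. We then show that this condition survives contraction, which carries flatness to the other layers.

For a cube whose matrix has the form (4), we use the affine functions
$$x_i=\kappa_i\theta_i,\qquad t=a\cdot\theta-1.$$
Layer one is always flat, with $c^1=a$. Hence $t(S)>0$ whenever $|S|\ge2$.

**Lemma 3.2 (Normal Form).** *Consider a cube on $n\ge4$ products.*

*(a) If layer two is flat, then (4) holds with $\kappa=c^1-c^2>0$ and some tournament $p$, not necessarily balanced.*

*(b) Suppose that (4) holds for some tournament, and that $\sum_jg_j\pi_j(T)=1$ for all $T$ of size $k\ge1$. Then $x_j(S)=t(S)g_j\pi_j(S)$ for all $S$ of size $k+1$. In particular, $x(S)=t(S)\pi(S)$ for pairs and triples.*

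*(c) Layers two and three are flat if and only if (4) holds with a balanced tournament. In that case the cube determines $(a,\kappa,p,\gamma)$, and*
$$\gamma_i>0,\qquad d_{ij}:=\gamma_ip_{ij}+\gamma_jp_{ji}-1>0.$$

*Proof.* (a) Put $a=c^1$ and $\kappa=c^1-c^2$. Evaluating at the singletons shows that $\kappa>0$. On each pair, we have $x_i+x_j=t>0$, so $p_{ij}=x_i(ij)/t(ij)$ defines a tournament. The function $\sum_{j\ne i}x_j/p_{ji}-t$ agrees with $s_i$ at $\emptyset$, at $\{i\}$, and at all pairs $ij$. These $n+1$ points are affinely independent, so the two functions coincide. This is (4).

(b) Let $\tilde\theta_j=g_j\pi_j(S)/\kappa_j$ and $\tau=a\cdot\tilde\theta-1$. For $i\in S$,
$$(A\tilde\theta)_i=a\cdot\tilde\theta-\sum_{j\in S-i}g_j\pi_j(S-i)=\tau.$$
Since $A_{SS}$ is nonsingular, $\tilde\theta=\tau\theta(S)$. Substituting this into the definition of $\tau$ gives $\tau\,t(S)=1$, which proves the claim. For $k=1,2$, the hypothesis holds with $g=\mathbf 1$.

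(c) If both layers are flat, put $\gamma_i=(a_i-c^3_i)/\kappa_i$. Then $t-\gamma\cdot x$ vanishes on triples, which is (3) by part (b).

Conversely, (3), (4), and part (b) show that $t-\mathbf 1\cdot x$ vanishes on pairs and that $t-\gamma\cdot x$ vanishes on triples. Both functions equal $-1$ at the origin, so they are $c^2\cdot\theta-1$ and $c^3\cdot\theta-1$. This identifies $\kappa$ and $\gamma$, and (4) then identifies $p$. Finally, $t-\gamma\cdot x$ is negative on singletons and pairs, which gives the two inequalities. □

**Lemma 3.3 (Propagation).** *If layers two and three of a cube on $n\ge5$ products are flat, then the same is true of its contraction by any product $m$.*

*Proof.* Layer two of the contraction is flat because it comes from the original layer three, whose hyperplane misses $\theta(\{m\})$. For layer three, we need an affine function that vanishes at $T+m$ for every triple $T\not\ni m$, but not at $\{m\}$.

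For $|S|\ge2$, let $X(S)=(x(S),t(S))/t(S)$. By Lemma 3.2(b), we have $X(S)=(\pi(S),1)$ for pairs and triples, and $X(S)=((\gamma_i\pi_i(S))_i,1)$ for sets of size four. We claim that
$$X(ijhl)+d_{hl}X(ij)=\gamma_hp_{hl}X(ijh)+\gamma_lp_{lh}X(ijl).\tag{6}$$
Coordinates $h$, $l$, and the last coordinate are immediate. After division by $p_{ij}$, coordinate $i$ reads
$$\gamma_ip_{ih}p_{il}+d_{hl}=\gamma_hp_{hl}p_{ih}+\gamma_lp_{lh}p_{il},$$
which is (3) for $ihl$. Coordinate $j$ is symmetric.

Applying the linear form $t-\gamma\cdot x$ to (6) gives
$$d_{ij}d_{hl}=1-\sum_r\gamma_r^2\pi_r(ijhl).$$
The right side is symmetric in the four products. Therefore $\phi_i=\sqrt{d_{ij}d_{ih}/d_{jh}}$ does not depend on $j$ and $h$, and $d_{ij}=\phi_i\phi_j$. Put $\rho_i=\phi_i/\gamma_i>0$.

Next, let
$$\Delta_{ijh}=1-\sum_r\pi_r(ijh)=p_{hi}p_{ij}+p_{hj}p_{ji}-p_{hi}p_{hj}.$$
Expanding $d_{ih}$ and $d_{jh}$ and using (3), we find that $d_{ih}p_{ij}+d_{jh}p_{ji}=\gamma_h\Delta_{ijh}$. Hence
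$$\frac{\phi_ip_{ij}+\phi_jp_{ji}}{\rho_i\rho_j}=\frac{\Delta_{ijh}}{\rho_i\rho_j\rho_h}.$$
The left side therefore takes the same value on any two pairs that share a product, so it is a constant $K$. Together with (3), this gives, for every triple $T$,
$$\sum_r(\gamma_r-1)\pi_r(T)=\Delta_T=K\prod_{r\in T}\rho_r.\tag{7}$$
Applying $t-\mathbf 1\cdot x$ to (6) now gives
$$1-\sum_r\gamma_r\pi_r(ijhl)=K\rho_i\rho_j(\phi_hp_{hl}+\phi_lp_{lh})=K^2\rho_i\rho_j\rho_h\rho_l.\tag{8}$$

Consider the affine function
$$t-\mathbf 1\cdot x-K\rho_m\sum_{r\ne m}\frac{\gamma_r-1}{\gamma_rp_{rm}}\,x_r.$$
At $T+m$, we have $x_r=t\gamma_rp_{rm}\pi_r(T)$ for $r\ne m$, so the function vanishes by (7) and (8). At $\{m\}$, it equals $-x_m\neq0$. □

*Proof of Theorem 3.1.* Corollary 2.4 gives (d)⇒(a), and (a)⇒(b) is immediate. Lemma 3.2(c) gives (d)⇒(c). Lemmas 2.2, 3.2(c), and 2.3 give (c)⇒(b) with $k=2$.

Assume (b). The model is then a cube with flat layers $k$ and $k+1$. Consider an octahedron $O(R,I)$ with $|R|\ge k-2$. Contracting $k-2$ members of $R$ gives a cube with flat layers two and three. We contract the remaining members one at a time. At least five products are present before each step, so Lemma 3.3 applies. At the end, the octahedron lies in a flat layer two, and hence it is flat.

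By Lemma 2.3, all layers from $k$ upward are flat. The reversed cube has flat layers $N-k-1$ and $N-k$, so the same argument handles the remaining layers. This proves (d).

Finally, put $g_i^{k+1}=g_i^k(a_i-c_i^k)/\kappa_i$. If $x_i(S)=t(S)g_i^k\pi_i(S)$ on layer $k$, then the equation of that layer reads $\sum_ig_i^{k+1}\pi_i(S)=1$. Lemma 3.2(b) and induction give (5). □

## 4. Degrees of Freedom

Each class that we consider is a semialgebraic subset of the space of selection probabilities, so it has a well-defined dimension. The following theorem is proved in Appendix C.

**Theorem 4.1 (Size of the Exchange Class).** *Let $N\ge5$.*

*(a) The models that satisfy Assumption 1.1 and the exchange property form a set of dimension exactly $3N+2$. This dimension is attained in every neighborhood of every MNL model.*

*(b) Every such model that is sufficiently close to a given MNL model is a Markov chain choice model, and hence a random utility model. If the MNL weights are distinct, then for every $C$ and generic $w$, its efficient sequence also contains at most $C(N-C+1)$ nonempty assortments.*

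The count has a simple interpretation. Each product has its own $a_i$ and $\kappa_i$, together with a position on a plane curve. The curve has two further parameters, shared by all products.

One exact size cannot replace two in Theorem 3.1(b). By Lemma 3.2(b), any tournament with entries near $1/2$, with $a$ and $\kappa$ near their MNL values, gives a model satisfying $U_N$ and $E_2$. These models have $\binom N2+2N>3N+2$ degrees of freedom.

Under the weak exchange property, the layers need not be flat, as Section 5 shows. However, an octahedron can bend only along four coplanar vertices. This forces enough equations to keep the dimension linear in $N$. The proof is given in Appendix D.

**Theorem 4.2 (Upper Limits Only).** *Let $N\ge5$. The models that satisfy Assumption 1.1 and properties $U_2$, $U_3$, and $U_N$ form a set of dimension at most $5N-6$. Consequently, the weak exchange class has dimension between $3N+2$ and $5N-6$.*

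## 5. The Nested Logit Model

Partition the products into nests, and give nest $G$ a dissimilarity parameter $\mu_G\in(0,1]$. With $V_G(S)=\sum_{i\in S\cap G}v_i$, the standard two-level model is
$$\theta_i(S)=\frac{v_iV_G(S)^{\mu_G-1}}{1+\sum_HV_H(S)^{\mu_H}}\qquad(i\in S\cap G).$$
Call a nest *proper* if $\mu_G<1$ and $|G|\ge2$. A model without proper nests is an MNL model.

**Theorem 5.1 (Nested Logit).** *Let $N\ge5$. This model has the exchange property if and only if it has no proper nest. It has the weak exchange property if and only if every proper nest has exactly two products. A proper nest with three or more products violates $U_C$ for every $C\ge3$.*

*Proof.* Apply the projective map $\theta\mapsto\theta/(1-\mathbf 1\cdot\theta)$, and rescale the coordinates so that the singletons become unit vectors. This preserves edges and affine dependence, and gives the points $y(S)$ with $y_i(S)=(v_i/V_G(S))^{1-\mu_G}$ for $i\in S\cap G$.

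Suppose that products $1,2,3$ share a proper nest and that $U_C$ holds for some $C\ge3$. By Lemma 2.2, the restriction to these products is a cube. Hence $y(1),y(12),y(13),y(123)$ are coplanar. Put $e=1-\mu_G$. After each vector $(y(S),1)$ is multiplied by $V_G(S)^e$, the first three coordinates force any linear dependence to be proportional to $(1,-1,-1,1)$. The last coordinate then requires
$$v_1^e+(v_1+v_2+v_3)^e=(v_1+v_2)^e+(v_1+v_3)^e,$$
which contradicts strict concavity.

Now suppose that every proper nest is a pair. For such a nest $ij$, write $y(ij)=(r_i,r_j)$, where $r_i,r_j<1<r_i+r_j$.

If $12$ is a proper nest, then layer two is not flat. Indeed, an equation $c\cdot y=1$ on the pairs $13,14,23,24$ gives $c_1=c_2=1-c_3=1-c_4$. The pair $12$ then forces $c_1>1/2$, whereas the pair $34$ forces $c_3\ge1/2$. This proves the first assertion.

It remains to prove $U_C$ when every proper nest is a pair. Let $S$ and $T$ be the only maximizers of $f(X)=u\cdot y(X)$ over $|X|\le C$. Every $i\in S\cup T$ has $u_i\ge0$, since otherwise deleting $i$, or $i$ together with its partner, would increase the profit.

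On subsets of $S\cup T$, the function $f$ is therefore additive, minus a nonnegative penalty for each complete proper nest. With the value $-\infty$ on sets larger than $C$, it is a laminar concave function. Such functions have the following exchange inequality (Murota, 2003, Chapter 6): for $i\in S\setminus T$, the sum $f(S)+f(T)$ is at most $f(S-i)+f(T+i)$, or at most $f(S-i+j)+f(T+i-j)$ for some $j\in T\setminus S$.

We may assume that $S\not\subseteq T$. It follows that $T=S-i$ or $T=S-i+j$. In the second case, $f(S)=f(T)>f(S-i)$. Then $f(S+j)>f(S)$, by $r_i+r_j>1$ if $ij$ is a proper nest, and by additivity otherwise. Hence $|S|=C$. □

This theorem concerns structure only. The capacitated nested logit problem can be solved in polynomial time by other means (Feldman and Topaloglu, 2015).

## 6. Extensions and Future Work

We have classified the exchange property completely under Assumption 1.1. For the weak exchange property, we have determined the dimension only to within a factor of $5/3$, and a classification remains open.

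We have proved the bound $C(N-C+1)$ only near MNL models with distinct weights. We do not know whether the efficient sequence has polynomial length for every tournament model, although (2) always gives a polynomial-size linear program.

Finally, a tournament model is identified by its singletons and pairs. It would be interesting to design a learning policy that exploits its $3N+2$ degrees of freedom.

## A. Proof of Lemma 2.2

If (1) holds and $A_{RR}$ is nonsingular, then eliminating the coordinates in $R$ gives, for $j\notin R$,
$$s_j(R)=\theta_j(R+j)\,\frac{\det A_{R+j,R+j}}{\det A_{RR}}.\tag{9}$$

**Part (a).** By (9) and induction, all principal minors are positive. Each $\theta(S)$ is therefore a nondegenerate vertex of $P$. It shares $n-1$ tight constraints with each of the $n$ points obtained by adding or deleting a product, so these points account for all its edges. The graph of a pointed polyhedron is connected. Hence $P$ has no other vertex and no unbounded edge. The description of the faces follows.

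**Part (b).** By part (a), a cube satisfies $U_n$, and it satisfies (1) by definition.

Suppose that $U_n$ holds. The polytope $Q(0,n)$ has dimension $n$, and each vertex has at most $n$ neighbors. It is therefore simple, and every deletion gives an edge.

Call a facet *upper* if it is not one of the facets $\theta_j=0$. The origin lies on no upper facet, and $\theta(\{i\})$ lies on exactly one, say $F_i$. The edge from $S$ to $S+j$ leaves only one facet through $\theta(S)$, namely $\theta_j=0$. Thus $F_i$ contains $\theta(S)$ for all $S\ni i$.

The facets $F_i$ are distinct. Otherwise, one of them would contain the three vertices $\theta(\{i\}),\theta(\{j\}),\theta(ij)$, whose affine hull contains the origin. Hence the $n$ facets through $\theta(S)$ are exactly the $F_i$ with $i\in S$ and the coordinate facets with $j\notin S$. Writing $F_i$ as $(A\theta)_i=1$ shows that the model is a cube.

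Suppose instead that (1) holds. We show by induction on $|S|$ that $A_{SS}$ is nonsingular and that $s_i(S)>0$ for $i\notin S$. This is clear for $S=\emptyset$. For $S=R+j$, nonsingularity follows from (9).

For $i\notin S$, the points for $R$, $R+i$, $R+ij$, and $R+j$ lie in a plane with coordinates $(\theta_i,\theta_j)$. They are vertices of $Q(0,n)$, so they form a convex quadrilateral. Their supports show that they occur in the stated cyclic order. The function $s_i$ vanishes on the side joining $R+i$ to $R+ij$, and it is positive at $R$. It is therefore positive at $R+j$. □

## B. Proof of Lemma 2.3

**Consequences of (i).** Let $\ell\ne0$ be an affine function that vanishes on layer $k$. For $|R|=k-1$, the diagonals of the two-dimensional face between $R$ and $R+ij$ cross. Hence $\ell(R)$ and $\ell(R+ij)$ are both zero or have opposite signs.

The inclusion graph between layers $k-1$ and $k+1$ is connected, so the sign is constant on each of these layers. It is not zero, since $\ell$ cannot vanish at a vertex and at all its neighbors. We may assume that $\ell<0$ on layer $k-1$.

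The vertices of a polytope that lie in a closed half-space induce a connected subgraph. The vertices with $\ell\ge0$ include layer $k$ and avoid layer $k-1$, so they avoid all lower layers. Similarly, $\ell>0$ on all higher layers. We can thus normalize $\ell$ to $c^k\cdot\theta-1$.

The hyperplane meets the interior of $P$ and crosses no edge. Its intersection with $P$ is therefore the convex hull of layer $k$ and has dimension $n-1$, which gives uniqueness. The edges of this intersection are diagonals of two-dimensional faces of $P$, so they are interchanges. This proves (ii).

**(ii) implies (iii).** The convex hull of an octahedron is a face of the convex hull of its layer. Hence none of its three complementary pairs of vertices spans an edge. The line through such a pair meets the convex hull of the other four points, since otherwise a separating hyperplane would expose the pair.

This gives three affine dependences whose positive supports are nonempty and pairwise disjoint. If the six points spanned four dimensions, their affine dependence would be unique up to a scalar, and only two positive supports could occur. Hence the octahedron is flat.

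**(iii) implies (i).** The four points for $R+ij$, $R+ih$, $R+jh$, and $R+hl$ are linearly independent, as their coordinates $i,j,h,l$ show. A flat octahedron therefore lies in the affine hull of any four of its points of this form.

Let $W=[k+1]$. Choose any hyperplane $H$ through the $n$ points for
$$W-i\quad(i\in W),\qquad [k-1]+l\quad(l\notin W).\tag{10}$$
Fix $l\notin W$. Suppose that $H$ contains the point for $W-i-j+l$, and let $h\in W-i-j$. The octahedron $O(W\setminus ijh,\,ijhl)$ then lies in $H$, so $H$ contains the points for $W-i-h+l$ and $W-j-h+l$. Repeating this step, we reach every $k$-set with exactly one member outside $W$.

We continue by induction on $|S\setminus W|$. If $h,l\in S\setminus W$, choose $i,j\in W\setminus S$. The other five points of $O(S-h-l,\,ijhl)$ already lie in $H$, and so $\theta(S)$ does too.

Thus every hyperplane through the points (10) contains the layer, and these points determine $c^k$. When $k=2$, we may take $i=1$ in the last step, so every octahedron used involves product $1$. □

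## C. Proof of Theorem 4.1

A semialgebraic set of dimension $d$ has a projection onto $d$ coordinates with nonempty interior. It therefore contains a point with $d$ algebraically independent coordinates. To bound a dimension from above, it suffices to bound the transcendence degree over $\mathbb Q$ of every member of the set.

**Upper bound.** The selection probabilities of a tournament model are rational functions of its parameters. The parameters that involve only products $1,2,3$ consist of twelve numbers, and (3) determines $\gamma_3$ from the others. They contribute at most eleven.

Now add product $n\ge4$. Put $Y_i=\gamma_np_{ni}$ and $\sigma=\sqrt{\gamma_n}$. Multiplying (3) by $\gamma_n$ gives
$$Y_iY_j-\gamma_ip_{ij}Y_i-\gamma_jp_{ji}Y_j+d_{ij}\sigma^2=0\qquad(i<j<n).$$
These equations define a complex variety over the field generated by the earlier parameters. Its points at infinity satisfy $Y_iY_j=-d_{ij}\sigma^2$. If $\sigma=0$, then at most one $Y_i$ is nonzero. If $\sigma=1$, then $Y_i^2=-d_{ij}d_{ih}/d_{jh}$, where $d_{jh}>0$ by Lemma 3.2.

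There are thus finitely many points at infinity, so the variety has dimension at most one. Including $a_n$ and $\kappa_n$, product $n$ contributes at most three. The total is at most $11+3(N-3)=3N+2$.

**Construction.** Choose $\alpha,\beta\in\mathbb R$ and positive points $(\phi_i,\psi_i)$ on the curve
$$(1+\phi\psi)(\phi+\psi)=\alpha+\beta\phi\psi,\tag{11}$$
such that the numbers $b_i=\phi_i\psi_i$ are distinct. Put
$$\gamma_i=1+b_i,\qquad p_{ij}=\frac{\phi_i\phi_j-b_j}{b_i-b_j}.$$
Then $p_{ij}+p_{ji}=1$. For a triple $ijh$, let $\Phi=\phi_i\phi_j\phi_h$ and $\Psi=\psi_i+\psi_j+\psi_h$. By (11),
$$\gamma_ip_{ij}p_{ih}=\frac{\Phi\,[\alpha+\beta b_i-\Psi(1+b_i)]+(1+b_i)b_jb_h}{(b_i-b_j)(b_i-b_h)}.$$
Sum this over the triple. The terms that contain $\Phi$ form the second divided difference of an affine function, which is zero. The other terms form the Lagrange interpolant of $1+b$ at $b=0$, which is one. Hence (3) holds.

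To approach the MNL model, take $\alpha=2/(3\sqrt3)$, $\beta=2\sqrt3$, $u_i=\varepsilon i$, and
$$\phi_i=\frac{(1+u_i)(2-u_i)}{\sqrt3\,(2+u_i)},\qquad \psi_i=\frac{(1-u_i)(2+u_i)}{\sqrt3\,(2-u_i)}.$$
Then $b_i=(1-u_i^2)/3$, and both sides of (11) equal $(8-6u_i^2)/(3\sqrt3)$. Moreover,
$$p_{ij}=\frac{1+u_j}{(2+u_i)(2+u_j)}\Big(2+\frac{u_iu_j}{u_j-u_i}\Big)\longrightarrow\frac12\qquad\text{as }\varepsilon\to0.$$

Fix a small $\varepsilon>0$. The numbers $\phi_i>\psi_i$ are distinct roots of a quadratic determined by $(\alpha,\beta,b_i)$. We may therefore vary $(\alpha,\beta,b_1,\dots,b_N)$ over an open set. We also let $a$ and $\kappa$ vary near their MNL values.

The matrix (4) is then close to $A^0=\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/v)$. By continuity, the vectors $A_{SS}^{-1}\mathbf 1$ define a choice model that satisfies Assumption 1.1. It has the exchange property by Theorem 3.1.

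This semialgebraic parametrization is injective. The model determines $a,\kappa,p,\gamma$ by Lemma 3.2. These determine $b_i$ and $d_{ij}=\phi_i\phi_j$, hence the positive numbers $\phi_i$, and finally $\alpha$ and $\beta$ through (11). The image has dimension $3N+2$, which proves part (a).

**Part (b).** The inverse of $A^0$ is $\operatorname{diag}(v)-vv^\top/(1+\sum_iv_i)$. It has negative off-diagonal entries and positive column sums. The same holds for $B=A^{-1}$ whenever the model is close enough to the MNL model.

Put $\lambda=B\mathbf 1=\theta([N])$, $z_j=B_{jj}s_j$, and $r_{ji}=-B_{ij}/B_{jj}$ for $i\ne j$. Then $r_{ji}>0$ and $\sum_{i\neq j}r_{ji}<1$. The identity $\theta=B\mathbf 1-Bs$ becomes
$$\theta_i+z_i=\lambda_i+\sum_{j\ne i}r_{ji}z_j,$$
where $z_i(S)=0$ for $i\in S$ and $\theta_i(S)=0$ for $i\notin S$. These are the balance equations of the Markov chain choice model with arrival probabilities $\lambda$ and transition probabilities $r$. Ranking the alternatives by their first visits gives a random utility representation (Berbeglia, 2016). Every matrix near $A^0$ defines a cube in this way, which also justifies the entry $N^2$ in Section 1.2.

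For the last assertion, we follow the counting argument of RSS. Suppose that $v_1<\dots<v_N$. In a sufficiently close model, replacing $j$ by $i$ lowers $q$ if and only if $i<j$. The efficient sequence starts at size $C$, and $q$ decreases along it. By $U_C$, it consists of interchanges followed by deletions. Each interchange lowers the sum of the product indices, so there are at most $C(N-C)$ interchanges. The number of nonempty assortments is at most $C(N-C)+C$. □

## D. Proof of Theorem 4.2

A *square* of $O(R,I)$ consists of the four points that remain after a complementary pair is removed. It is *planar* if these points are affinely dependent.

**Lemma D.1.** *If a cube satisfies $U_{|R|+2}$, then $O(R,I)$ is flat or has a planar square.*

*Proof.* Let $F$ be the four-dimensional face of the cube between $R$ and $R\cup I$, and let
$$F'=\operatorname{conv}\{\theta(R\cup J):J\subseteq I,\ |J|\le2\}.$$
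Then $F'$ is a four-dimensional face of $Q(0,|R|+2)$. Since $F'\subsetneq F$, it has a facet $G$ that lies in no facet of $F$.

A vertex with $|J|\le1$ has the same four neighbors in $F'$ as in $F$, and hence the same tangent cone. It therefore does not belong to $G$. Thus $G$ is a three-dimensional polytope on four, five, or six points of the octahedron, and all its edges are interchanges.

It is not a tetrahedron, because any four of the points include a complementary pair. If it has five vertices, then it has at most eight edges, so it is a pyramid whose base is a planar square. If it has six vertices, then the octahedron is flat. □

*Proof of Theorem 4.2.* The model is a cube by $U_N$. Let $\mathbb K_n=\mathbb Q(A_{ij}:i,j\le n)$. The field $\mathbb K_3$ has transcendence degree at most nine. We show that each further product adds at most five, which gives the bound $9+5(N-3)=5N-6$.

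Fix $n\ge4$. Let $\mathbb F_0=\mathbb K_{n-1}(A_{nn})$, let $e_j=(A_{nj},A_{jn})$ for $j<n$, and let $\mathbb F_j=\mathbb F_0(e_1,\dots,e_j)$. Relabel the first $n-1$ products greedily so that, for some $r$:

- $e_j$ is not algebraic over $\mathbb F_{j-1}$ for $j\le r$;
- all the remaining $e_j$ are algebraic over $\mathbb F_r$.

The transcendence degree $\delta$ of $\mathbb F_r$ over $\mathbb F_0$ satisfies $r\le\delta\le2r$. We must show that $\delta\le4$, so we may assume that $r\ge3$.

*Step 1: excluding planar squares.* Let $R\in\{\emptyset,\{1\},\{2\}\}$, and take distinct $i,j,h\in[r]\setminus R$ with $i<j$. Then $R\subseteq[j-1]$. Suppose that the points for
$$R+ih,\qquad R+jh,\qquad R+in,\qquad R+jn$$
are affinely dependent. Their supports force all four coefficients to be nonzero. The last point is then the unique affine combination of the first three whose coordinates $i$ and $h$ vanish.

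The first three points have coordinates in $\mathbb F_{j-1}$, so the last one does too. Rows $n$ and $j$ of (1) at $R+jn$ now give $A_{nj},A_{jn}\in\mathbb F_{j-1}$, a contradiction.

Every square of $O(R,ijhn)$ has this form after renaming $i,j,h$. By Lemma D.1 and properties $U_2$ and $U_3$, all these octahedra are flat.

*Step 2: the normal form.* Restrict the cube to $W=[r]+n$. By Step 1 and Lemma 2.3, its layer two is flat, so Lemma 3.2(a) applies. The three pairs within a triple of $[r]$ determine the corresponding entries of $c^2$. Hence $\kappa_j,p_{ij}\in\mathbb K_{n-1}$ for $i,j\le r$. By (4),
$$\mathbb F_j\subseteq\mathbb F_0(\kappa_n,p_{n1},\dots,p_{nj})\qquad(j\le r).\tag{12}$$
If $r=3$, this gives $\delta\le4$.

*Step 3: ruling out $r\ge4$.* The field $\mathbb F_2$ has transcendence degree at least two over $\mathbb F_0$. By (12), there is $m\in\{1,2\}$ such that $p_{mn}$ is transcendental over $\mathbb F_0$. By Step 1 and Lemma 2.3, the contraction of the restricted cube by $m$ has a flat layer two.

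On the hyperplane $s_m=0$, the functions $t-\mathbf 1\cdot x$ and $x_i$ for $i\ne m$ form a basis of the affine functions. Only the first is nonzero at $\{m\}$. The flat layer therefore has an equation
$$t-\mathbf 1\cdot x=\sum_{i\ne m}\eta_ix_i.$$
Evaluate it at $ijm$ using Lemma 3.2(b), and put $\zeta_i=1-(1+\eta_i)p_{im}$. We obtain
$$\zeta_ip_{ij}+\zeta_jp_{ji}=p_{mi}p_{mj}\qquad\text{for distinct }i,j\in W-m.$$

The set $[r]-m$ has at least three members. On any triple, these equations have determinant $\pm(p_{ij}p_{jh}p_{hi}+p_{ji}p_{hj}p_{ih})\ne0$. Hence $\zeta_j\in\mathbb K_{n-1}$ for $j\in[r]-m$. Taking $i=n$ gives
$$(\zeta_n-\zeta_j)\,p_{nj}=p_{mn}p_{mj}-\zeta_j.$$
The right side is nonzero because $p_{mn}$ is transcendental over $\mathbb F_0$. Thus $p_{nj}\in\mathbb F_0(p_{mn},\zeta_n)$ for every $j\le r$. By (12), we have $\delta\le3$, which contradicts $\delta\ge r\ge4$.

This proves the upper bound. The lower bound for the weak exchange class follows from Theorem 4.1. □
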